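# MEAN DIMENSION AND THE TURNPIKE PROPERTY OF NONAUTONOMOUS VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational problems with integrands $F(\omega\cdot t,x,x')$, $x\in R^n$, whose dependence on time is generated by a flow on a compact metric space. The integrands are superlinear, convex in $x'$ and uniformly continuous in a relative sense; they need not be convex in $x$. For $n\ge2$ we show that the turnpike property in the mean is generic exactly when the flow has the marker property and mean dimension zero. For such a flow, adding a generic continuous linear term to any integrand gives this property, uniqueness of the bounded minimal solution for almost every phase, and solutions which are overtaking optimal outside a set of horizons of density zero. For every other flow, and $n\ge2$, all three conclusions fail on an open set of integrands. For flows with the marker property we also show that the mean dimension equals the supremum, over all integrands, of the number of switches per unit time which a continuous policy needs in order to follow minimal solutions.

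*2020 Mathematics Subject Classification.* 49J99, 37B02, 37J51, 54F45.

*Key words and phrases.* Turnpike property, overtaking optimality, minimal solution, mean dimension, marker property.

## Introduction

Turnpike theory describes optimal behavior over long time intervals. It began in mathematical economics and is now used throughout optimal control (see Trélat and Zuazua [13], Zaslavski [18]). Its basic object is the functional
$$\int_0^T f(t,x(t),x'(t))\,dt,$$
where $x$ is an absolutely continuous (a.c.) function with values in $R^n$ and $T$ is large. The two main questions are whether all approximate solutions stay close to one curve, the turnpike, and whether the problem with $T=\infty$ has an overtaking optimal solution.

Zaslavski [16] considered a large space $\mathfrak M$ of nonautonomous integrands which need not be convex in $x$. For every $f\in\mathfrak M$ he proved that approximate solutions are bounded independently of $T$. He also proved that from each point there starts a bounded minimal solution on which no competitor gains an unbounded amount. The two main questions can have negative answers for a particular $f$, but the answers are positive for a generic $f\in\mathfrak M$ (see [15], [17] and [18, Chapter 2]).

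These generic theorems use perturbations which depend on $t$ in an arbitrary way. In a model, however, time usually enters through an exogenous process, and a perturbation should be a function of the state of that process. Thus
$$f(t,x,u)=F(\omega\cdot t,x,u),$$
where $\omega\cdot t$ is a flow on a compact space $\Omega$, and only $F$ may be changed. For autonomous problems the generic turnpike is a compact set, which need not be a single curve [18]. This leads to the question studied here: *for which exogenous processes does a generic turnpike theorem hold?*

We answer it for the turnpike property in the mean, for every compact metric flow and every $n\ge2$. The property is generic if and only if the flow has the marker property and its mean dimension is zero. The same condition governs almost everywhere uniqueness of minimal solutions, and overtaking optimality up to a set of horizons of density zero. Mean dimension, introduced by Gromov [6] and developed by Lindenstrauss and Weiss [11], counts the real parameters per unit time needed to describe an orbit. Behind the answer is an exact formula: for a flow with the marker property, each such parameter costs one switch between minimal solutions in the worst case.

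Generic uniqueness of minimizing measures for autonomous and periodic Lagrangians is due to Mañé [12], and finite-dimensional families were treated by Bernard and Contreras [2]. Variational problems in almost periodic environments were studied by Blot [3] and by Garibaldi, Petite and Thieullen [5]. On the dynamical side, the closest results are those relating zero mean dimension to the small boundary property ([7], [10], [11], and [4] for flows). We do not know of an earlier link between mean dimension and the turnpike property.

Several ingredients have known sources. The estimates of Section 2 follow [16]. In Section 3 we use the weighted Voronoi tilings of Gutman, Lindenstrauss and Tsukamoto [7], and the replacement of a convex combination by a step function, as in Hartman and Mycielski [8]. Subtracting a convex function and then linearizing it is a device familiar from the theory of farthest points [1]. Lemma 4.3 adapts the proof in [11] that the small boundary property implies zero mean dimension.

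Section 1 contains the statements and Section 2 the preliminary results. In Section 3 we construct policies and linear perturbations, and in Section 4 open sets of integrands without a turnpike. The proofs are assembled in Section 5.

## 1. Statements of main results

Let $(\Omega,d)$ be a nonempty compact metric space with a continuous flow $(\omega,t)\mapsto\omega\cdot t$. Its points are called *phases*. Invariant measures are Borel probability measures. We write $x_1$ for the first coordinate of $x\in R^n$.

Denote by $\mathfrak M(\Omega)$ the set of continuous functions $F:\Omega\times R^n\times R^n\to R$ satisfying:

(A) (i) $F(\omega,x,\cdot)$ is convex for all $\omega,x$;

(ii) $F(\omega,x,u)/(|x|+|u|)\to\infty$ as $|x|+|u|\to\infty$, uniformly in $\omega$;

(iii) for all $M,\epsilon>0$ there is $\delta>0$ such that
$$|F(\omega,x,u)-F(\bar\omega,\bar x,\bar u)|\le\epsilon(1+|F(\omega,x,u)|)$$
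whenever $|x|,|\bar x|\le M$ and $d(\omega,\bar\omega)+|x-\bar x|+|u-\bar u|\le\delta$.

An example is $|u|^2+V(\omega,x)$, with $V$ continuous and uniformly superlinear in $x$. For each $\omega$ the function $F(\omega\cdot t,x,u)$ belongs to the space $\mathfrak M$ of [16], with $K=R^n$ and a suitable growth function. We give $\mathfrak M(\Omega)$ the topology with basic neighborhoods
$$E(F,\eta)=\{G\in\mathfrak M(\Omega):\ |G-F|\le\eta(1+|F|)\},\qquad\eta>0 .$$
For $b$ in the Banach space $C(\Omega,R^n)$ put
$$F_b(\omega,x,u)=F(\omega,x,u)+\langle b(\omega),x\rangle .$$
The map $b\mapsto F_b$ is continuous into $\mathfrak M(\Omega)$.

For an a.c. function $x$ set
$$I^F_\omega(T_1,T_2,x)=\int_{T_1}^{T_2}F(\omega\cdot t,x(t),x'(t))\,dt .$$
Let $U^F_\omega(T_1,T_2,y,z)$ be the minimum of this integral subject to $x(T_1)=y$, $x(T_2)=z$. It is attained by Tonelli's theorem. The *excess* of $x$ on $[T_1,T_2]$ is
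$$I^F_\omega(T_1,T_2,x)-U^F_\omega(T_1,T_2,x(T_1),x(T_2)).$$
We call $x$ an *$M$-approximate solution* on $[T_1,T_2]$ if its excess and $|x(T_1)|,|x(T_2)|$ are at most $M$. We call it *minimal* if its excess is zero on every compact subinterval of its domain. Denote by $\mathcal S^F(\omega)$ the set of bounded minimal solutions $R\to R^n$. This set is never empty.

An a.c. function $X:[0,\infty)\to R^n$ is *statistically overtaking optimal* for $(F,\omega)$ if, for each a.c. function $y$ with $y(0)=X(0)$ and each $\epsilon>0$, the set
$$\{T>0:\ I^F_\omega(0,T,X)>I^F_\omega(0,T,y)+\epsilon\}$$
has density zero. Ordinary overtaking optimality requires these sets to be bounded. Weak overtaking optimality requires only that their complements be unbounded.

We consider three properties of an integrand $F$.

**(P1)** For each invariant measure $\mu$, the set $\mathcal S^F(\omega)$ consists of one function for $\mu$-almost every $\omega$.

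**(P2)** *(Turnpike property in the mean.)* For all $M,\epsilon>0$ there is $L>0$ such that, for each $\omega$ and each $T\ge L$, any two $M$-approximate solutions $x,y$ on $[0,T]$ satisfy
$$\int_0^T|x(t)-y(t)|\,dt\le\epsilon T .$$

**(P3)** For each $\omega\in\Omega$ and each $z\in R^n$ there is a statistically overtaking optimal function $X$ with $X(0)=z$.

Under (P2) any element of $\mathcal S^F(\omega)$ serves as the turnpike. We will see that (P1) implies (P2) and that (P2) implies (P3).

Put $d_T(\omega,\xi)=\max_{0\le t\le T}d(\omega\cdot t,\xi\cdot t)$. Let $\mathrm{Widim}_\epsilon(\Omega,d_T)$ be the least $k$ for which $\Omega$ has a finite open cover by sets of $d_T$-diameter less than $\epsilon$, with no point in more than $k+1$ of them. The *mean dimension* of the flow is
$$\operatorname{mdim}\Omega=\lim_{\epsilon\to0}\ \lim_{T\to\infty}T^{-1}\,\mathrm{Widim}_\epsilon(\Omega,d_T)\in[0,\infty].$$
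The inner limit exists and increases as $\epsilon$ decreases [11].

A locally compact set $\Sigma\subset\Omega$ is an *$N$-marker* if it meets every orbit and $(y,t)\mapsto y\cdot t$ maps $\Sigma\times(-N,N)$ homeomorphically onto an open subset of $\Omega$. The flow has the *marker property* if it has an $N$-marker for every $N>0$. This is the flow version of the notion used in [7]. It excludes periodic orbits. For homeomorphisms it is known to be strictly stronger than their absence [14].

**Theorem 1.1.** *1. Let $n\ge1$. Assume that the flow has the marker property and that $\operatorname{mdim}\Omega=0$. Then for each $F\in\mathfrak M(\Omega)$ there is a dense $G_\delta$ set $\mathcal F\subset C(\Omega,R^n)$ such that $F_b$ has (P1), (P2) and (P3) for all $b\in\mathcal F$.*

*2. Assume either that $n\ge1$, the flow has the marker property and $\operatorname{mdim}\Omega>0$, or that $n\ge2$ and the flow does not have the marker property. Then there is a nonempty open subset of $\mathfrak M(\Omega)$ on which (P1), (P2) and (P3) all fail. Moreover, each integrand in this set has a phase at which no statistically overtaking optimal function exists, whatever the initial point.*

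For $n\ge2$ the two assertions cover all flows. We do not treat the case $n=1$ without the marker property. Recurrent dependence on time is covered for all $n$.

**Corollary 1.1.** *Let $n\ge1$ and assume that the flow is minimal and is not a rest point or a periodic orbit. Then each of (P1), (P2), (P3) holds on a dense subset of $\mathfrak M(\Omega)$ if and only if $\operatorname{mdim}\Omega=0$.*

The mean dimension vanishes if $\Omega$ is finite-dimensional or if the flow has finite topological entropy [11]. In particular it vanishes for almost periodic flows with any number of frequencies. On the other hand, [11] constructs minimal homeomorphisms of positive mean dimension. Their suspensions give recurrent time dependence for which the generic turnpike theorem is false.

The second theorem identifies the value of the mean dimension. A *policy* is a continuous map $\zeta:\Omega\to L^1_{loc}(R,R^n)$ such that
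$$\zeta(\omega\cdot s)=\zeta(\omega)(s+\cdot)\quad\text{for all }\omega,s .$$
We call it an *$(\epsilon,\kappa)$-policy for $F$* if there is a constant $C$ such that, for each $\omega$, there is a set of *cuts* in $R$ with the following properties:

(a) every interval of length $T$ contains at most $\kappa T+C$ cuts;

(b) on each component $J$ of the complement of the cuts, $\zeta(\omega)$ coincides with an element of $\mathcal S^F(\xi)$, for some phase $\xi$ satisfying $d(\omega\cdot t,\xi\cdot t)\le\epsilon$ for all $t\in J$.

Such a policy follows minimal solutions of slightly different phases and is allowed to jump from one to another. The *switching rate* $\operatorname{sw}(F)\in[0,\infty]$ is the infimum of those $\kappa$ for which an $(\epsilon,\kappa)$-policy exists for every $\epsilon>0$.

**Theorem 1.2.** *Let $n\ge1$ and assume that the flow has the marker property. Then*
$$\sup\{\operatorname{sw}(F):\ F\in\mathfrak M(\Omega)\}=\operatorname{mdim}\Omega .$$
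*Moreover, if $0<\kappa<\operatorname{mdim}\Omega$, then $\operatorname{sw}\ge\kappa$ on a nonempty open subset of $\mathfrak M(\Omega)$.*

## 2. Preliminary results

Let $\mathcal P$ be the set of continuous functions $p:R\to R^n$ with $|p|\le1$, with the topology of locally uniform convergence. A *problem* is a triple $\lambda=(G,\omega,p)\in\mathfrak M(\Omega)\times\Omega\times\mathcal P$. Its integrand is
$$G(\omega\cdot t,x,u)+\langle p(t),x\rangle ,$$
and we define $I^\lambda$, $U^\lambda$, $\mathcal S^\lambda$ and the excess accordingly. The sum of the excesses of a function on nonoverlapping subintervals is at most its excess on the whole interval.

The first three propositions are versions of results of [16]. We include proofs because we need uniformity in $\lambda$.

**Proposition 2.1.** *Let $F\in\mathfrak M(\Omega)$ and $M>0$, and consider all problems $\lambda=(G,\omega,p)$ with $G\in E(F,1/2)$. There is $S>0$ such that each $M$-approximate solution $x$ of such a problem, on an interval of length at least $1$, satisfies*
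$$|x(t)|\le S,\qquad \int_J|G(\omega\cdot t,x,x')|\,dt\le S$$
*for every unit subinterval $J$. These functions have a common modulus of continuity. The elements of all the sets $\mathcal S^\lambda$ are bounded by a constant $S_0$ which depends only on $F$.*

*Proof.* The integrands of these problems have a common superlinear lower bound, and a common upper bound on each bounded set. Let $A\ge0$ bound them from above at $(x,u)=(0,0)$. Choose $r\ge M$ so that they are at least $A+1$ when $|x|\ge r$.

Suppose that a component of $\{t:|x(t)|>r\}$ has length $\ell\ge2$. Compare $x$ on it with the function which goes affinely to $0$ in unit time, rests there, and returns in unit time. This gives $(A+1)\ell\le A\ell+C+M$ with a uniform constant $C$. Hence all components have length at most some uniform $L$.

Each unit subinterval therefore lies in an interval of length between $1$ and $2L+1$ at whose ends $|x|\le r$. Comparison with an affine function bounds the integral over that interval. Superlinearity now gives the two estimates and uniform integrability of $x'$, hence equicontinuity.

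Finally let $x\in\mathcal S^\lambda$ and take the number $r$ corresponding to $M=1$. The same comparison shows that $|x|>r$ cannot hold on a half-line. So the first part applies with $M=r$. ∎

**Proposition 2.2.** *Let $F\in\mathfrak M(\Omega)$ and $M>0$. There is $Q>0$ such that*
$$|U^\lambda(T_1,T_2,y,z)-U^\lambda(T_1,T_2,\bar y,\bar z)|\le Q$$
*whenever $\lambda=(G,\omega,p)$, $G\in E(F,1/2)$, $T_2-T_1\ge2$ and $|y|,|z|,|\bar y|,|\bar z|\le M$. For $G=F$ the left side tends to $0$ as $|y-\bar y|+|z-\bar z|\to0$, uniformly in the remaining data.*

*Proof.* Take a minimizer for $(y,z)$ and apply Proposition 2.1. For the first claim replace it by affine functions on the first and last unit intervals. For the second claim add small affine corrections on these two intervals and use (A)(iii). ∎

**Proposition 2.3.** *Let $\lambda_k\to\lambda$ and $l_k\to\infty$. Let $x^k:[-l_k,l_k]\to R^n$ be uniformly bounded a.c. functions whose excesses for $\lambda_k$ tend to $0$. Then a subsequence of $\{x^k\}$ converges locally uniformly to an element of $\mathcal S^\lambda$.*

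*Proof.* By Proposition 2.1 we may assume that $x^k\to x$ locally uniformly. Fix $l\ge1$, and let $w^k$ be a minimizer for $\lambda$ on $[-l,l]$ with the same endpoints as $x^k$. By Proposition 2.1, (A)(iii) and the definition of the topology, $I^{\lambda_k}-I^\lambda\to0$ on $[-l,l]$ along both sequences $x^k$ and $w^k$. Hence
$$I^\lambda(-l,l,x^k)\le U^\lambda(-l,l,x^k(-l),x^k(l))+o(1).$$
Proposition 2.2 and Tonelli's lower semicontinuity theorem show that $x$ is a.c. and has zero excess on $[-l,l]$. ∎

Applying this to minimizers on $[-k,k]$ with zero endpoints, we see that $\mathcal S^\lambda\ne\emptyset$. It also follows that
$$\Delta(\lambda)=\operatorname{diam}\{x(0):x\in\mathcal S^\lambda\}$$
is upper semicontinuous. We write $\Delta^F(\omega)=\Delta(F,\omega,0)$. The sets
$$\mathcal K^F=\{(\omega,x):x\in\mathcal S^F(\omega)\},\qquad \mathcal K^F_2=\{(\omega,x,y):x,y\in\mathcal S^F(\omega)\}$$
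are compact, and translation in time defines continuous flows on them. If $X$ is a bounded minimal solution on $[0,\infty)$, then all limit points of $(\omega\cdot t,X(t+\cdot))$ as $t\to\infty$ lie in $\mathcal K^F$.

We will use a standard consequence of the Krylov–Bogolyubov argument. For a bounded upper semicontinuous function $\psi$ on a compact metric flow,
$$\lim_{T\to\infty}\ \sup_\omega\ \frac1T\int_0^T\psi(\omega\cdot t)\,dt=\max_\mu\int\psi\,d\mu, \tag{2.1}$$
where $\mu$ ranges over the invariant measures. The maximum is attained at an ergodic measure.

**Proposition 2.4.** *(P1) implies (P2).*

*Proof.* Fix $M,\epsilon>0$ and take $S$ from Proposition 2.1. The closed set $\{\Delta^F\ge\epsilon\}$ is null for all invariant measures. Since these measures form a compact set, it has a closed neighborhood $A$ with $\mu(A)<\epsilon$ for all of them. By (2.1), an orbit segment of large length $T$ spends time at most $\epsilon T$ in $A$.

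By Proposition 2.3 there are $l,\delta>0$ with the following property. If $\omega\notin A$, and $x,y$ are bounded by $S$ and have excess at most $\delta$ on $[-l,l]$, then $|x(0)-y(0)|<\epsilon$.

An $M$-approximate solution on $[0,T]$ has excess greater than $\delta$ on at most $M/\delta$ nonoverlapping intervals. So the set of $t\in[l,T-l]$ for which its excess on $[t-l,t+l]$ is greater than $\delta$ has measure at most $4lM/\delta$. For two such solutions and large $T$ we obtain
$$\int_0^T|x-y|\,dt\le\epsilon T+2S(\epsilon T+2l+8lM/\delta).$$
Since $S$ does not depend on $\epsilon$, (P2) follows. ∎

We will use the following part of [16, Theorem 1.1].

**(Z)** *For each $F\in\mathfrak M(\Omega)$, $\omega\in\Omega$ and $z\in R^n$ there is a bounded minimal solution $Z:[0,\infty)\to R^n$ with $Z(0)=z$ and with the following property. For each a.c. function $y:[0,\infty)\to R^n$, either $I^F_\omega(0,T,y)-I^F_\omega(0,T,Z)\to\infty$ as $T\to\infty$, or both this difference and $y$ are bounded.*

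**Proposition 2.5.** *(P2) implies (P3).*

*Proof.* Take $Z$ from (Z) and let $y(0)=z$. We need only consider the second alternative in (Z). Since $Z$ is minimal, Proposition 2.2 shows that the excess of $y$ on $[0,T]$ is bounded independently of $T$. By (P2), for each $\delta>0$ the set $\{T:|y(T)-Z(T)|>\delta\}$ has density zero. Given $\epsilon$, take $\delta$ small. For $T\ge2$ outside this set, Proposition 2.2 gives
$$I^F_\omega(0,T,Z)=U^F_\omega(0,T,z,Z(T))\le U^F_\omega(0,T,z,y(T))+\epsilon\le I^F_\omega(0,T,y)+\epsilon .$$
Thus $Z$ is statistically overtaking optimal. ∎

Let $\Sigma$ be an $N$-marker. A *visit* of $\omega$ is a time $s$ with $\omega\cdot s\in\Sigma$. Distinct visits are at least $2N$ apart, and each visit extends continuously to nearby phases.

The open sets $V\cdot(-r,r)$, with $V$ relatively open and relatively compact in $\Sigma$ and $r\ge N$, cover $\Omega$. Hence there are a compactly supported continuous function $\varphi:\Sigma\to[0,1]$ and a number $R>0$ such that
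$$\text{each orbit segment of length }R\text{ contains a point of }\{\varphi=1\}. \tag{2.2}$$

**Proposition 2.6.** *1. Let $h\in C(\Omega)$ have a continuous derivative $h'$ along the flow. If the set*
$$\Sigma(h,N)=\{y:\ h(y)=0,\ h'(y\cdot t)>0\text{ for all }|t|\le2N\}$$
*meets every orbit, then it is an $N$-marker.*

*2. A minimal flow which is not a rest point or a periodic orbit has the marker property.*

*Proof.* The set $\Sigma=\Sigma(h,N)$ is the intersection of a closed set and an open set, so it is locally compact. The map $\Sigma\times(-N,N)\to\Omega$ is injective because $h(y\cdot t)$ is strictly increasing for $|t|\le2N$. If $\omega$ is close to $y\cdot t$ with $y\in\Sigma$, then $h(\omega\cdot(s-t))$ vanishes at some $s$ close to $0$, and $\omega\cdot(s-t)$ is a point of $\Sigma$ close to $y$. So the map is open, and Assertion 1 follows.

For Assertion 2 fix $\omega_0$. By Tietze's theorem there is $h_0\in C(\Omega)$ with $h_0(\omega_0\cdot t)=t$ for $|t|\le2N+1$. Put $h(\omega)=\frac12\int_{-1}^1h_0(\omega\cdot t)\,dt$. Then $\omega_0\in\Sigma(h,N)$, so the open set $\Sigma(h,N)\cdot(-N,N)$ is nonempty and meets every orbit. ∎

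## 3. Policies and linear perturbations

In this section the flow has the marker property.

**Proposition 3.1.** *$\operatorname{sw}(F)\le\operatorname{mdim}\Omega$ for each $F\in\mathfrak M(\Omega)$.*

*Proof.* Let $\kappa>\operatorname{mdim}\Omega$ and $\epsilon>0$. Choose $L>0$ and an integer $k$ with
$$\mathrm{Widim}_\epsilon(\Omega,d_L)<k<\kappa L .$$
There are a continuous partition of unity $\rho_1,\dots,\rho_r$ on $\Omega$ and phases $\xi_1,\dots,\xi_r$ such that at most $k$ of the $\rho_i$ are nonzero at any point, and $d_L(\omega,\xi_i)<\epsilon$ when $\rho_i(\omega)>0$. Choose $x^i\in\mathcal S^F(\xi_i)$.

We first turn the partition of unity into a partition of time. For $t\in[jL,(j+1)L)$, with $j$ an integer, put
$$z(\omega,t)=x^i(t-jL)\quad\text{if}\quad \sum_{m<i}\rho_m(\omega\cdot jL)\le\frac tL-j<\sum_{m\le i}\rho_m(\omega\cdot jL).$$
This divides $[jL,(j+1)L)$ into at most $k$ nonempty intervals. Call their left endpoints the cuts of $z(\omega,\cdot)$. The function $z$ is bounded, and it is continuous at $(\omega,t)$ if $t$ is not a cut. Between consecutive cuts $z(\omega,\cdot)$ satisfies condition (b) in the definition of a policy.

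It remains to remove the dependence on the origin of time. Choose $N$ so large that
$$k/L+(2k+1)/(2N)\le\kappa ,$$
and take an $N$-marker with $\varphi,R$ as in (2.2). Let $\beta(\omega,t)$ be the smallest minimizer of
$$(t-s)^2+1/\varphi(\omega\cdot s)$$
among the visits $s$ of $\omega$ with $\varphi(\omega\cdot s)>0$. By (2.2) the minimum is at most $R^2+1$. Hence $|\beta(\omega,t)-t|\le R$. Clearly
$$\beta(\omega\cdot s,t)=\beta(\omega,t+s)-s. \tag{3.1}$$

For $s<\bar s$ the difference $(t-s)^2-(t-\bar s)^2$ is strictly increasing in $t$. Therefore $\beta(\omega,\cdot)$ is a nondecreasing step function, and the minimizer is unique except at its jumps. On an interval of length $T$ it takes at most
$$\nu=(T+2R)/(2N)+1$$
values.

Suppose that $t$ is not a jump and $\omega_j\to\omega$. The visit $\beta(\omega,t)$ extends continuously to $\omega_j$, and the support of $\varphi$ is compact. So every limit point of $\beta(\omega_j,t)$ is a minimizer for $(\omega,t)$. Hence $\beta(\omega_j,t)\to\beta(\omega,t)$.

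Define
$$\zeta(\omega)(t)=z(\omega\cdot\beta,\ t-\beta),\qquad\beta=\beta(\omega,t).$$
By (3.1), $\zeta(\omega\cdot s)=\zeta(\omega)(s+\cdot)$. As cuts take the jumps of $\beta(\omega,\cdot)$ together with the times $t$ for which $t-\beta$ is a cut of $z(\omega\cdot\beta,\cdot)$. Then (b) holds.

If $\omega_j\to\omega$, then $\zeta(\omega_j)(t)\to\zeta(\omega)(t)$ for every $t$ which is not a cut. By bounded convergence $\zeta$ is continuous into $L^1_{loc}$.

An interval of length $\ell$ on which $\beta$ is constant contains at most $k(\ell/L+2)$ cuts coming from $z$. So an interval of length $T$ contains at most $kT/L+(2k+1)\nu\le\kappa T+C$ cuts, with $C$ independent of $\omega$ and $T$. Thus $\zeta$ is an $(\epsilon,\kappa)$-policy. ∎

Put $q(x)=(1+|x|^2)^{1/2}$. This function is strictly convex, and $\nabla q$ is Lipschitz with $|\nabla q|<1$.

**Proposition 3.2.** *Let $F\in\mathfrak M(\Omega)$, $c\in(0,1]$ and $H=F-cq$. Let $(\omega,Z)\in\mathcal K^H$ and put*
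$$p_Z(t)=-c\nabla q(Z(t)).$$
*Then $Z$ is the only bounded minimal solution of $\lambda=(F,\omega,p_Z)$.*

*Proof.* Clearly $H\in\mathfrak M(\Omega)$. Let $x\in\mathcal S^\lambda$ and
$$B(t)=q(x(t))-q(Z(t))-\langle\nabla q(Z(t)),x(t)-Z(t)\rangle .$$
Since $x$ and $Z$ are bounded, $B\ge c_0|x-Z|^2$ for some $c_0>0$. On any interval $[T_1,T_2]$,
$$c\int_{T_1}^{T_2}B\,dt=[I^\lambda(x)-I^\lambda(Z)]+[I^H_\omega(Z)-I^H_\omega(x)].$$
The function $x$ is minimal for $\lambda$, and $Z$ is minimal for $(H,\omega)$. So each bracket is at most the difference of the corresponding function $U$ between the endpoints of $x$ and those of $Z$.

By Proposition 2.2 the right side is bounded above independently of $T_1,T_2$. Hence $\int_RB\,dt<\infty$, and $|x(T_i)-Z(T_i)|\to0$ along some sequences $T_1\to-\infty$, $T_2\to\infty$. Along these sequences the second part of Proposition 2.2 gives $\int_RB\,dt=0$. Thus $x=Z$. ∎

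**Proposition 3.3.** *Let $\operatorname{mdim}\Omega=0$, $F\in\mathfrak M(\Omega)$, $c\in(0,1]$ and $\epsilon>0$. There is $b\in C(\Omega,R^n)$ with $|b|\le c$ such that*
$$\mu\{\Delta^{F_b}\ge\epsilon\}<\epsilon\quad\text{for every invariant measure }\mu .$$

*Proof.* Let $H=F-cq$. By Proposition 3.2, $\Delta(F,\xi,p_Z)=0$ for all $(\xi,Z)$ in the compact set $\mathcal K^H$. By upper semicontinuity there are $l,\eta>0$ such that
$$\Delta(F,\omega,p)<\epsilon\quad\text{if}\quad(\xi,Z)\in\mathcal K^H,\ \ d(\omega,\xi)\le\eta,\ \ p\in\mathcal P,\ \ \max_{[-l,l]}|p-p_Z|\le\eta. \tag{3.2}$$
Choose $\tau\in(0,1)$ such that all the functions $p_Z$ vary by at most $\eta$ on intervals of length $\tau$. Choose $\kappa>0$ with $(2l+1)\kappa<\epsilon$. Proposition 3.1 provides an $(\eta,\kappa)$-policy $\zeta$ for $H$. Put
$$b(\omega)=-\frac c\tau\int_0^\tau\nabla q(\zeta(\omega)(s))\,ds .$$
Then $b$ is continuous and $|b|\le c$.

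Suppose that $[t-l,t+l+1]$ contains no cut of $\zeta(\omega)$. On this interval $\zeta(\omega)$ equals some $Z\in\mathcal S^H(\xi)$ with $d(\omega\cdot t,\xi\cdot t)\le\eta$. Moreover
$$|b(\omega\cdot(t+s))-p_Z(t+s)|\le\eta\quad\text{for }|s|\le l .$$
By (3.2), $\Delta^{F_b}(\omega\cdot t)<\epsilon$.

The remaining times $t\in[0,T]$ form a set of measure at most $(2l+1)\kappa T+O(1)$, uniformly in $\omega$. Integrating with respect to an invariant measure $\mu$ and letting $T\to\infty$, we get $\mu\{\Delta^{F_b}\ge\epsilon\}\le(2l+1)\kappa<\epsilon$. ∎

## 4. Integrands without a turnpike

We construct two integrands, one for each obstruction in Theorem 1.1. Both will have the following property.

**(B)** There are constants $C_1,C_2>0$ with
$$C_1(|x|^2+|u|^2)-C_2\le F\le C_2(1+|x|^2+|u|^2),$$
numbers $\eta,\gamma>0$, and a function $\Theta\in C(\Omega)$ with a continuous derivative $\Theta'$ along the flow, such that the following holds. For each $G\in E(F,\eta)$ there is $(\omega,x,y)\in\mathcal K_2^G$ such that, for each bounded minimal solution $X:[0,\infty)\to R^n$ of $(G,\omega)$, the set
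$$\{T>0:\ \Theta(\omega\cdot T)(X_1(T)-w_1(T))\ge\gamma\} \tag{4.1}$$
has positive upper density for $w=x$ or for $w=y$.

**Lemma 4.1.** *Suppose that some $F\in\mathfrak M(\Omega)$ has property (B). Then there is a nonempty open set of integrands, each of which has a phase with no statistically overtaking optimal function.*

*Proof.* We may assume that $\eta\le1/2$. Take $S_0$ from Proposition 2.1. Let $G\in E(F,\eta)$ and $w\in\mathcal S^G(\omega)$, and let $X$ be a bounded minimal solution of $(G,\omega)$ on $[0,\infty)$. By Proposition 2.3 there is $t_0$ with $|X|\le S_0+1$ on $[t_0,\infty)$. Let $Y$ equal $X$ on $[0,t_0]$, equal $w$ on $[t_0+1,\infty)$, and be affine in between. By minimality of $X$ and $w$ and Proposition 2.2,
$$I^G_\omega(0,T,Y)\le I^G_\omega(0,T,X)+Q_1\quad\text{for }T\ge t_0+3, \tag{4.2}$$
where $Q_1$ depends only on $F$.

Choose $K$ with $K\gamma\ge Q_1+1$ and put
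$$D(\omega,x,u)=K\,[\Theta'(\omega)x_1+\Theta(\omega)u_1].$$
By the quadratic bounds in (B), $F+D\in\mathfrak M(\Omega)$, and $G=\tilde G-D$ lies in $E(F,\eta)$ for all $\tilde G$ in a neighborhood of $F+D$. Along any curve $D$ is the derivative of $K\Theta(\omega\cdot t)x_1(t)$. So $G$ and $\tilde G$ have the same minimal solutions.

Take $(\omega,x,y)$ from (B) for $G$, and suppose that $X$ is statistically overtaking optimal for $(\tilde G,\omega)$. Then $X$ is minimal, since an improvement on a compact interval would give a fixed gain for all large $T$. By (Z) it is bounded. Take $w$ from (B) and $Y$ as above. For all large $T$ in the set (4.1), inequality (4.2) gives
$$I^{\tilde G}_\omega(0,T,X)-I^{\tilde G}_\omega(0,T,Y)\ge-Q_1+K\gamma\ge1 .$$
This set has positive upper density, which is a contradiction. ∎

*Construction of an integrand when the mean dimension is positive.* Assume that the flow has the marker property and let $0<\kappa<\operatorname{mdim}\Omega$. Choose $\kappa'\in(\kappa,\operatorname{mdim}\Omega)$ and $\epsilon>0$ such that
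$$\mathrm{Widim}_\epsilon(\Omega,d_T)\ge\kappa'T\quad\text{for all large }T. \tag{4.3}$$
Choose $N\ge3$ with $1/N<\kappa'-\kappa$, and an $N$-marker $\Sigma$ with $\varphi,R$ as in (2.2). Let $\Sigma_0=\operatorname{supp}\varphi$. Let $\chi:\Sigma\to[0,1]$ be continuous, compactly supported and equal to $1$ on $\Sigma_0$.

By compactness there are continuous functions $g_1,\dots,g_m:\Sigma\to[-1,1]$ such that, for $y,\bar y\in\Sigma_0$,
$$\max_{|t|\le R+2}d(y\cdot t,\bar y\cdot t)\ge\epsilon\ \Longrightarrow\ g_j(y)=1,\ g_j(\bar y)=-1\ \text{ for some }j. \tag{4.4}$$
Choose closed intervals $J_1,\dots,J_m\subset(0,1)$ of equal positive length. Choose continuous functions $a_j:R\to[0,1]$ with disjoint compact supports in $(0,1)$ such that $a_j=1$ on $J_j$. A *slot* of a phase $\omega$ is an interval $s+J_j$ with $\omega\cdot s\in\Sigma_0$. Its *label* is $g_j(\omega\cdot s)$. Distinct slots of $\omega$ are disjoint.

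The integrand will force a minimal solution to choose a sign on each slot, and the sign will be prescribed when the label is close to $\pm1$. Let $W(g,r)$ be the distance from $(g,r)\in R^2$ to the set
$$\{r\ge2,\ g\ge-1/2\}\cup\{r\le-2,\ g\le1/2\}.$$
For $|g|\le1$ the function $W$ is bounded, and it does not depend on $r$ in either of the regions $r\ge2$ and $r\le-2$. Put
$$V(y\cdot t,r)=\chi(y)\sum_ja_j(t)\,W(g_j(y),r)\quad\text{for }y\in\Sigma,\ |t|<N,$$
and $V=0$ at all other phases. Then $V$ is bounded and continuous. For $\Lambda>0$ define
$$F(\omega,x,u)=|u|^2+|x|^2+\Lambda V(\omega,x_1). \tag{4.5}$$
This function belongs to $\mathfrak M(\Omega)$.

**Lemma 4.2.** *If $\Lambda$ is large, then there is $\eta>0$ with the following property. Let $G\in E(F,\eta)$, $(\xi,x)\in\mathcal K^G$, $y\in\Sigma_0$, $t\in J_j$ and $d(\xi,y\cdot t)\le\eta$. Then*
$$|x_1(0)|>7/4,\qquad g_j(y)\operatorname{sign}x_1(0)>-3/4. \tag{4.6}$$

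*Proof.* Let first $x\in\mathcal S^F(y)$ with $y\in\Sigma_0$. The coordinates $x_i$, $i\ge2$, are bounded solutions of $x_i''=x_i$, so they vanish. On the set where $|x_1|>2$ we have $x_1''=x_1$. Since $x_1$ is bounded, this set is empty.

On $[-1,2]$ compare $x$ with a piecewise affine function which has the same endpoints and whose first coordinate is constant, equal to $2$ or $-2$, on a closed interval containing the support of each $a_j$. (We take the supports to be intervals.) Choose each sign so that $W$ vanishes. The comparison gives
$$\int_0^1|x'|^2dt\le C,\qquad\int_{J_j}W(g_j(y),x_1(t))\,dt\le C/\Lambda,$$
with $C$ independent of $\Lambda$, $y$ and $x$. The functions $x$ are thus equicontinuous on $[0,1]$, uniformly in $\Lambda$, and $W$ is Lipschitz. For large $\Lambda$ it follows that $W(g_j(y),x_1(t))<1/4$ for all $t\in J_j$.

Fix such a $\Lambda$. By Proposition 2.3 and compactness of $\Sigma_0$, the inequality $W(g_j(y),x_1(0))<1/4$ holds in the situation of the lemma if $\eta$ is small. It implies (4.6). ∎

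Fix $\Lambda$ and $\eta$ as in Lemma 4.2. Consider a slot with label $g$, and a real integrable function $v$ whose mean over the slot is $\bar v$. We say that $v$ *decides* the slot if
$$|\bar v|\ge1/2\quad\text{and}\quad g\operatorname{sign}\bar v>-3/4 .$$

**Lemma 4.3.** *Let $T$ be sufficiently large. Then for each continuous map $v:\Omega\to L^1(0,T)$ there is a phase $\omega$ which has more than $\kappa T$ slots in $[0,T]$ that are not decided by $v(\omega)$.*

*Proof.* Assume the contrary. Put $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$. To a slot of $\omega$ in $[0,T]$, with label $g$ and with mean $\bar v$ of $v(\omega)$, assign the number
$$\sigma=\operatorname{sat}\big(\operatorname{sat}(2\bar v)+8\,(|g|-3/4)_+\operatorname{sign}g\big).$$
This is a continuous function of $(\bar v,g)$. If the slot is decided, then $\sigma=\pm1$. If $g=\pm1$, then $\sigma=g$.

Define a map $\Phi$ from $\Omega$ to the space of bounded continuous functions $R\to R^{m+1}$, with the uniform norm, by
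$$\Phi(\omega)(t)=\sum_s\min\{1,s,T-1-s\}\,\varphi(\omega\cdot s)\,(1-|t-s|)_+\,(1,\sigma_1,\dots,\sigma_m).$$
The sum is over the visits $s\in(0,T-1)$ with $\omega\cdot s\in\Sigma_0$, and $\sigma_j$ is the number assigned to the slot $s+J_j$. Visits extend continuously to nearby phases, and terms enter or leave the sum with weight zero. Hence $\Phi$ is continuous.

There are at most $T/(2N)+1$ terms. The function $\Phi(\omega)$ depends in a Lipschitz way on their times, their weights and the numbers $\sigma_j$. All but at most $\kappa T$ of the latter are $\pm1$. So the compact set $\Phi(\Omega)$ is covered by finitely many Lipschitz images of cubes of dimension at most $\kappa T+T/N+2$. Covering dimension does not exceed Hausdorff dimension [9, Chapter VII]. Therefore
$$\dim\Phi(\Omega)\le\kappa T+T/N+2 .$$

Suppose that $\Phi(\omega)=\Phi(\bar\omega)$. The terms of the sum have disjoint supports. So $\omega$ and $\bar\omega$ have the same visits $s\in(0,T-1)$ at which $\varphi>0$, with the same numbers $\sigma_j$. At such a visit no two corresponding labels are $1$ and $-1$. By (4.4), $d(\omega\cdot t,\bar\omega\cdot t)<\epsilon$ for $|t-s|\le R+2$. By (2.2) these intervals cover $[0,T]$ when $T$ is large. Hence $d_T(\omega,\bar\omega)<\epsilon$.

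By compactness, the preimages of all sufficiently small subsets of $\Phi(\Omega)$ have $d_T$-diameter less than $\epsilon$. Pulling back a fine open cover of $\Phi(\Omega)$, we obtain
$$\mathrm{Widim}_\epsilon(\Omega,d_T)\le\kappa T+T/N+2 .$$
For large $T$ this contradicts (4.3). ∎

**Lemma 4.4.** *$\operatorname{sw}(G)\ge\kappa$ for each $G\in E(F,\eta)$.*

*Proof.* Otherwise there is an $(\eta,\kappa_1)$-policy $\zeta$ for $G$ with $\kappa_1<\kappa$. Let $v(\omega)$ be the first coordinate of $\zeta(\omega)$, restricted to $[0,T]$. By (4.6), $v(\omega)$ decides every slot which contains no cut. So at most $\kappa_1T+C$ slots in $[0,T]$ are undecided. For large $T$ this contradicts Lemma 4.3. ∎

**Lemma 4.5.** *The integrand (4.5) has property (B).*

*Proof.* Let $G\in E(F,\eta)$. By (4.6), the first coordinate of each element of $\mathcal S^G(\omega)$ has a constant sign and modulus greater than $7/4$ on each slot of $\omega$. So the set
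$$\mathcal D=\{(\omega,x,y)\in\mathcal K_2^G:\ \omega\in\Sigma_0\cdot(J_1\cup\dots\cup J_m),\ x_1(0)y_1(0)<0\}$$
is closed. We claim that it has positive measure for some ergodic measure on $\mathcal K_2^G$.

Assume the contrary and fix a large $T$. By (2.1), for each $(\omega,x,y)\in\mathcal K^G_2$ there are fewer than $\kappa T/4$ slots of $\omega$ in $[0,T]$ on which $x_1$ and $y_1$ have opposite signs. There is $\eta'\in(0,\eta]$ such that the same is true for $x\in\mathcal S^G(\omega)$ and $y\in\mathcal S^G(\xi)$ whenever $d_T(\omega,\xi)\le\eta'$. Indeed, otherwise we could pass to a limit in $\mathcal K^G\times\mathcal K^G$. Distinct slots in $[0,T]$ converge to distinct slots in $[0,T]$, and opposite signs persist by (4.6).

Take a finite partition of unity $\{\rho_i\}$ and points $(\xi_i,x^i)\in\mathcal K^G$ such that $d_T(\omega,\xi_i)\le\eta'$ when $\rho_i(\omega)>0$. Put
$$v(\omega)=\sum_i\rho_i(\omega)\operatorname{sat}(x^i_1).$$
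Fix $(\omega,x)\in\mathcal K^G$. For a slot of $\omega$ in $[0,T]$, let $\rho$ be the sum of $\rho_i(\omega)$ over those $i$ for which $x_1^i$ and $x_1$ have opposite signs on it. On this slot $v(\omega)=(1-2\rho)\operatorname{sign}x_1$. By (4.6) the slot is decided if $\rho\le1/4$. The sum of the numbers $\rho$ over all slots in $[0,T]$ is less than $\kappa T/4$. So fewer than $\kappa T$ slots are undecided, contrary to Lemma 4.3. The claim is proved.

By Birkhoff's theorem there is $(\omega,x,y)\in\mathcal K^G_2$ for which the slots where $x_1$ and $y_1$ have opposite signs fill a set of positive density in $[0,\infty)$. Let $X$ be a bounded minimal solution of $(G,\omega)$ on $[0,\infty)$. By Proposition 2.3 and (4.6), $|X_1|>1$ on all sufficiently late slots. Hence, for $w=x$ or $w=y$, the slots on which $X_1-w_1$ has a constant sign and modulus greater than $2$ fill a set of positive upper density.

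Let $\vartheta$ be a $C^1$ function with compact support in $(0,1)$ which equals $1$ on the first third and $-1$ on the last third of each $J_j$. Put $\Theta(y\cdot t)=\chi(y)\vartheta(t)$ for $y\in\Sigma$, $|t|<N$, and $\Theta=0$ elsewhere. With $\gamma=2$, the set (4.1) contains a third of each of the slots just described. ∎

*Construction of an integrand when there is no marker.* Assume that $n\ge2$ and that the flow has no $N$-marker for some $N$. We may take $N\ge1$. Identify $R^n$ with $\mathbb C\times R^{n-2}$ and write $x=(x_c,x_r)$, where $x_c=x_1+ix_2$. Put $\theta=\pi/(8N)$ and
$$F(x,u)=|u_c-i\theta x_c|^2+(|x_c|-1)^2+|u_r|^2+|x_r|^2. \tag{4.7}$$
This function belongs to $\mathfrak M(\Omega)$ and satisfies the quadratic bounds in (B). Call the functions $t\mapsto(e^{i\theta(t-s)},0)$, $s\in R$, *rotations*. They have period $16N$, and $F$ vanishes along them.

**Lemma 4.6.** *The integrand (4.7) has property (B).*

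*Proof.* We first show that each bounded minimal solution $x$ of $F$ is a rotation. Comparison with a rotation and Proposition 2.2 give $\int_RF(x,x')\,dt<\infty$. So $x(T_i)$ approaches the circle $\{|x_c|=1,\ x_r=0\}$ along some sequences $T_1\to-\infty$, $T_2\to\infty$. Any two points of this circle can be joined along it in time $T$ at cost at most $\pi^2/T$. By Proposition 2.2, $\int_RF(x,x')\,dt=0$, as required.

Fix an even nonnegative $C^1$ function $\psi$ supported in $[-1,1]$ with integral $1$. Its convolution with $\sin\theta t$ is a positive multiple of $\sin\theta t$. Hence there is $\delta>0$ with the following property. If a function is within $2\delta$ of $\sin\theta t$ in $L^1(-3N-1,3N+1)$, then its convolution with $\psi$ has a positive derivative on $[-3N,3N]$ and a zero in $[-N,N]$. Put
$$l=11N+1,\qquad\epsilon_0=\delta/(6l).$$
By Proposition 2.3 there is $\eta>0$ such that, for $G\in E(F,\eta)$ and $(\omega,x)\in\mathcal K^G$,
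$$x\text{ is at uniform distance less than }\epsilon_0/20\text{ from a rotation on }[-l,l]. \tag{4.8}$$

Fix $G\in E(F,\eta)$. We claim that $\int|x(0)-y(0)|\,d\nu>\epsilon_0$ for some ergodic measure $\nu$ on $\mathcal K^G_2$.

Assume the contrary. By (2.1) there is $T$ such that $\int_0^T|x-y|\,dt<2\epsilon_0T$ on $\mathcal K^G_2$. By compactness this inequality remains true for $x\in\mathcal S^G(\omega)$ and $y\in\mathcal S^G(\xi)$ when $d(\omega,\xi)$ is small enough. Take a sufficiently fine partition of unity $\{\rho_i\}$, phases $\xi_i\in\operatorname{supp}\rho_i$ and functions $x^i\in\mathcal S^G(\xi_i)$. Then $v(\omega,t)=\sum_i\rho_i(\omega)x^i(t)$ satisfies
$$\int_0^T|v(\omega,t)-x(t)|\,dt\le2\epsilon_0T\quad\text{for all }(\omega,x)\in\mathcal K^G .$$
Define $z\in C(\Omega,R^n)$ by
$$z(\omega)=\frac1T\int_0^Tv(\omega\cdot(-t),t)\,dt .$$
For $(\omega,x)\in\mathcal K^G$ and $T'>0$, Fubini's theorem gives
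$$\int_0^{T'}|z(\omega\cdot s)-x(s)|\,ds\le\frac1T\int_{-T}^{T'}\int_0^T|v(\omega\cdot r,t)-x(r+t)|\,dt\,dr\le2\epsilon_0(T+T').$$
So there is an interval $[t_0-l,t_0+l]$ over which the integral of $|z(\omega\cdot s)-x(s)|$ is at most $6l\epsilon_0=\delta$. By (4.8), on this interval the second coordinate $z_2(\omega\cdot t)$ is within $2\delta$ in $L^1$ of $\sin\theta(t-s_0)$, for some $s_0$ with $|s_0-t_0|\le8N$.

Put $h(\omega)=\int\psi(t)z_2(\omega\cdot t)\,dt$. This function has a continuous derivative along the flow. By the choice of $\delta$, the orbit of $\omega$ meets $\Sigma(h,N)$. Since $\omega$ is arbitrary, Proposition 2.6 shows that $\Sigma(h,N)$ is an $N$-marker. This contradiction proves the claim.

By Birkhoff's theorem there is $(\omega,x,y)\in\mathcal K^G_2$ such that $|x(t)-y(t)|>\epsilon_0$ on a set of positive density in $[0,\infty)$. Let $X$ be a bounded minimal solution of $(G,\omega)$ on $[0,\infty)$. For $w=x$ or $w=y$, the set of $t$ with $|X(t)-w(t)|>\epsilon_0/2$ has positive upper density.

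By Proposition 2.3, (4.8) also holds for all sufficiently late translates of $X$. So for each large $t$ in this set, the function $X-w$ is within $\epsilon_0/10$ on $[t-8N,t+8N]$ of a function $s\mapsto(ae^{i\theta s},0)$ with $|a|>2\epsilon_0/5$. On a third of this interval the real part of $ae^{i\theta s}$ is at least $|a|/2$, and there $X_1-w_1\ge\epsilon_0/10$. Thus (B) holds with $\Theta\equiv1$ and $\gamma=\epsilon_0/10$. ∎

## 5. Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* We begin with Assertion 1. For $\epsilon>0$ let
$$\mathcal F_\epsilon=\{b\in C(\Omega,R^n):\ \mu\{\Delta^{F_b}\ge\epsilon\}<\epsilon\text{ for every invariant measure }\mu\}.$$
Proposition 3.3, applied to $F_{b_0}$ with arbitrary $b_0$ and small $c$, shows that $\mathcal F_\epsilon$ is dense.

To see that it is open, let $b_k\to b$ and suppose that $\mu_k\{\Delta^{F_{b_k}}\ge\epsilon\}\ge\epsilon$ for invariant measures $\mu_k$. We may assume that $\mu_k$ converges weakly to an invariant measure $\mu$. By upper semicontinuity, each closed neighborhood $A$ of $\{\Delta^{F_b}\ge\epsilon\}$ contains $\{\Delta^{F_{b_k}}\ge\epsilon\}$ for all large $k$. Hence $\mu(A)\ge\epsilon$. Shrinking $A$, we get $b\notin\mathcal F_\epsilon$.

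By Baire's theorem $\mathcal F=\bigcap_k\mathcal F_{1/k}$ is a dense $G_\delta$ set. Let $b\in\mathcal F$ and let $\mu$ be invariant. Then $\Delta^{F_b}=0$ almost everywhere. So for almost every $\omega$ we have $\Delta^{F_b}(\omega\cdot t)=0$ at all rational $t$, and $\mathcal S^{F_b}(\omega)$ consists of one function. This is (P1). Propositions 2.4 and 2.5 give (P2) and (P3).

Under the assumptions of Assertion 2, Lemma 4.5 or Lemma 4.6 provides an integrand with property (B). Lemma 4.1 gives a nonempty open set on which (P3) fails in the stated strong form. By Propositions 2.4 and 2.5, (P1) and (P2) fail there as well. ∎

Corollary 1.1 follows from Theorem 1.1, Proposition 2.6 and the continuity of $b\mapsto F_b$.

*Proof of Theorem 1.2.* Proposition 3.1 gives $\operatorname{sw}(F)\le\operatorname{mdim}\Omega$ for every $F$. If $0<\kappa<\operatorname{mdim}\Omega$, Lemma 4.4 gives $\operatorname{sw}\ge\kappa$ on a neighborhood of the integrand (4.5). ∎
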